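# CAPACITY CONNECTS: ERDŐS–GALLAI THEOREMS FOR MATCHING RANKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The capacity of a hypergraph node is the largest number of its hyperedges that admit distinct representatives. Each node solves this matching problem separately, so many nodes may count the same hyperedges and represent them in conflicting ways. We ask how much capacity can be realized in one connected structure that uses each hyperedge once. We prove that every hypergraph contains a Berge path whose length is at least its mean capacity, and we determine the equality cases. We also prove that a hypergraph with $n$ nodes and circumference $c$ has total capacity at most $(c+1)(n-1)$. This bound is sharp, and its coefficient exceeds the one for graphs by exactly one. Both theorems allow arbitrary hyperedge sizes and multiplicities. Recursive capacity levels behave differently: mean capacity $d$ guarantees a level of only about $\sqrt d$.

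## 1 INTRODUCTION

A hypergraph records group interactions, and the degree of a node counts the groups that contain it. The CapacityDegree predictor of Anonymous (2027) refines this count by matching the hyperedges at a root to distinct other members. The resulting rank, which we call the capacity of the root, underlies both its recursive node levels and its description of a candidate group.

These matchings are unrelated across roots. For example, let $k$ hyperedges all contain the same $n>k$ nodes. Every node has capacity $k$, so the total is $kn$, although only $k$ interactions exist. Does large capacity then describe only a collection of competing stars, or does it force a long chain of distinct members joined by distinct interactions? Such a chain is a Berge path.

For a graph, capacity is degree, and Erdős & Gallai (1959) proved that some path is at least as long as the mean degree. Two natural reductions to that setting fail. Choosing one pair from each hyperedge leaves only $k$ pairs in the example above. Passing to a core of large minimum capacity loses a square root, as Theorem 4 shows.

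Nevertheless, the path theorem holds for capacity with no loss, and the cycle theorem holds after an unavoidable increase of one in its coefficient. The proofs use the deletion losses that CapacityDegree takes as features. If a node loses rank when some members are removed, and a path avoiding those members already contains every hyperedge joining the node to them, then the node can be inserted into the path. This limits how many nodes can depend on the part of a hypergraph that a longest path misses.

## 2 RELATED WORK

**Paths and cycles from edge counts.** Erdős & Gallai (1959) proved that a graph with $n$ vertices and $m$ edges satisfies $2m\le \ell n$ if its longest path has length $\ell$, and $2m\le c(n-1)$ if its longest cycle has length $c$. For uniform hypergraphs, sharp edge bounds were obtained for Berge paths by Győri et al. (2016) and Davoodi et al. (2018), and for Berge cycles by Füredi et al. (2018) and Győri et al. (2018), among others. Recent work refines these bounds and treats connected hypergraphs (Cheng et al., 2026; Zhao et al., 2026; Li & Luo, 2026). The bounds depend on the hyperedge size and change form with its relation to the forbidden length. Capacity is a different statistic, for which one inequality covers all sizes and their mixtures. Our two extremal examples for cycles also appear in the edge-counting problem of Győri et al. (2018).

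**Degree conditions.** Bermond et al. (1978) gave minimum-degree conditions for long Berge cycles, and Salia (2024) gave degree-sequence conditions for spanning ones. The closest result for arbitrary hyperedge sizes is due to Füredi et al. (2020): a simple hypergraph of minimum degree at least $2^{k-2}+1$, with singletons counted, has a Berge path on $k$ nodes. Theorem 2 implies this result and replaces the minimum by a geometric mean. Capacity is the size of the largest Berge star at a node, a quantity studied in saturation problems (Austhof & English, 2019). We know of no earlier path or cycle theorem in terms of its mean.

**Assignments and proof methods.** Capacity levels, member removal, and deletion losses are taken from Anonymous (2027). Examining a component outside a longest path or cycle is classical (see Fan, 1990), as is moving insertible vertices out of a segment (Ainouche, 1992). The additional step here is to derive insertibility from a loss of matching rank. The quadratic bound in Theorem 4 parallels the relation between admissibility and generalized coloring numbers (Dvořák, 2013).

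## 3 CAPACITY AND CHAINS OF INTERACTIONS

### 3.1 Capacity and member removal

Let $H=(V,\mathcal E)$ be a finite hypergraph with $n=|V|\ge1$ and hyperedges of size at least two. Distinct hyperedges may have the same members. If none do, $H$ is *simple*.

An *assignment at $v$* is a set of pairs $(e,u)$ with $v\in e$ and $u\in e\setminus\{v\}$, in which no hyperedge and no representative $u$ is repeated. The *capacity* $\nu_H(v)$ is the largest size of an assignment at $v$. The *total capacity* is
$$\Phi(H)=\sum_{v\in V}\nu_H(v).$$

For $W\subsetneq V$, form $H\ominus W$ by removing the members of $W$ from every hyperedge and discarding hyperedges left with fewer than two members. The others keep their identities. Write $H[U]=H\ominus(V\setminus U)$. For $v\notin W$, the deletion loss is
$$\delta_v(W)=\nu_H(v)-\nu_{H\ominus W}(v),\qquad 0\le\delta_v(W)\le|W|.$$
We say that $v$ *depends on* $W$ if this loss is positive and is *free of* $W$ otherwise. A node free of $W$ is free of every subset of $W$. The *cost* of $W$ is
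$$\Phi(H)-\Phi(H\ominus W)=\sum_{w\in W}\nu_H(w)+\sum_{v\notin W}\delta_v(W).\tag{1}$$

### 3.2 Levels and candidate ranks

Fix a lag $a\ge0$ and an integer $b\ge1$. Call a nonnegative integer vector $x$ *feasible* if every node $v$ can assign $x_v$ of its hyperedges to members $u\ne v$ with $x_u\ge x_v-a$, using each member at most $b$ times. The level vector $R_{a,b}$ of Anonymous (2027) is the greatest feasible vector.

For a candidate $S\subseteq V$ and $v\in S$, that paper's rank $f_v(S\setminus\{v\})$ restricts the representatives to eligible members of $S$ and caps the result. We need only the consequence $f_v(S\setminus\{v\})\le\nu_{H[S]}(v)$.

### 3.3 Berge paths and insertion

Let $G$ be the incidence graph of $H$. We call its vertices *elements*, so an element is a node or a hyperedge. We call its edges *links*.

A *Berge path* is a path of $G$ whose ends are nodes, and a *Berge cycle* is a cycle of $G$. In both cases, length is the number of hyperedges. Let $\ell(H)$ and $c(H)$ be the largest lengths, with $c(H)=1$ if there is no cycle. Every path of $G$ has at most $\ell(H)+1$ nodes, and every cycle has at most $c(H)$ nodes. Member removal increases neither parameter.

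Let $F$ be a subgraph of $G$ and $v$ a node outside it. Suppose that $ze$ is a link of $F$ with $v\in e$, and that a hyperedge $f$ outside $F$ contains $z$ and $v$. To *insert* $v$ is to replace that link by the path $z,f,v,e$. Insertion keeps every element of $F$ and preserves the ends of a path.

## 4 STRUCTURAL PROPERTIES

We first relate deletion losses to insertion, then bound total capacity by paths and cycles, and finally compare it with the recursive levels. Appendix A contains the proofs.

**Lemma 1 (Deletion loss permits insertion).** *Let $v$ depend on $W$. Let $F$ be a rooted forest in $G$ that avoids $W\cup\{v\}$ and includes every hyperedge that contains $v$ and meets $W$. Suppose that the hyperedges of $F$ containing $v$ all have parents, and that these parents are distinct. Then $v$ can be inserted into $F$.*

The parent condition holds whenever $F$ consists of disjoint paths, each rooted at an end that is a node.

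**Theorem 2 (Mean capacity is realized by a path).** *Every hypergraph satisfies*
$$\Phi(H)\le\ell n,\qquad \ell=\ell(H).\tag{2}$$
*Equality holds exactly when every connected component is of one of two kinds:*

1. *it has $\ell+1$ nodes, each of capacity $\ell$;*
2. *it has at least $\ell+1$ nodes and exactly $\ell$ hyperedges, each containing all its nodes.*

For graphs, this is the Erdős–Gallai path theorem. The proof removes the nodes $W$ of a component outside a longest path. Each place where the component could be routed into the path forces a node that is free of $W$. These free nodes offset the capacity inside $W$, leaving a cost of at most $\ell|W|$.

**Theorem 3 (Total capacity under bounded circumference).** *Every hypergraph satisfies*
$$\Phi(H)\le(c+1)(n-1),\qquad c=c(H).\tag{3}$$
*Equality is attained whenever $n-1$ is a positive multiple of $c$. For every $c$, the coefficient $c+1$ is optimal even among simple uniform hypergraphs.*

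The extra unit is visible in a sunflower with a kernel of $c$ nodes and one-node petals. Each petal raises the total capacity by $c+1$ and lies on no Berge cycle.

**Theorem 4 (Levels retain only a square root).** *If $R_{0,1}(v)\le k$ for all $v$, then $\Phi(H)\le k(k+2)n$. For every $k\ge1$, there are simple uniform hypergraphs with mean capacity arbitrarily close to $k(k+2)$ and with $R_{a,1}(v)\le k+a$ for all $v$ and all $a\ge0$.*

Thus mean capacity $d$ forces a level of at least $\sqrt{d+1}-1$, and no fixed lag improves the order of growth. Theorem 2 still gives a path of length at least $d$.

**Corollary 5 (Consequences for ranks, levels, and degrees).**

1. *Every candidate $S$ has a Berge path, with all its nodes in $S$, of length at least $|S|^{-1}\sum_{v\in S}f_v(S\setminus\{v\})$.*
2. *For all $a$ and $b$, the mean of $R_{a,b}$ is at most $b\,\ell(H)$.*
3. *If $R_{0,1}(v)\ge k\ge2$ for some $v$, then $\ell(H)\ge k$ and $c(H)\ge k$. Both bounds are sharp.*
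4. *If $H$ is simple with degrees $d_v$, then $\prod_v(d_v+1)^{1/n}\le2^{\ell(H)}$.*

Part 4 is tight when every set of at least two nodes is a hyperedge. The hypothesis of Füredi et al. (2020) gives $d_v\ge2^{k-2}$ after singletons are discarded, so part 4 recovers their conclusion $\ell(H)\ge k-1$.

## 5 CONCLUSION

Assignments at different roots can conflict, yet their mean size is always attained by a single chain of distinct interactions. The mean rank of a candidate therefore certifies a connected pattern in its history. For cycles, the sharp coefficient is one larger than for graphs, while recursive levels can be quadratically smaller than mean capacity. We leave open whether mean capacity greater than $k-1$ forces a Berge copy of every tree with $k$ edges.

## A PROOFS AND CONSTRUCTIONS

### A.1 Proof of Lemma 1

Let $\Gamma$ be the set of hyperedges of $F$ containing $v$. Let $M$ be a largest assignment at $v$ using only hyperedges outside $F$. Then $\nu_H(v)\le|M|+|\Gamma|$, and the hyperedges used by $M$ avoid $W$.

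Suppose that $v$ cannot be inserted. Then the hyperedges used by $M$ also avoid the parents of the hyperedges in $\Gamma$. We can therefore extend $M$ by assigning each hyperedge of $\Gamma$ to its parent. This assignment has size $|M|+|\Gamma|$ and uses no representative in $W$. Hence $v$ is free of $W$, a contradiction. □

### A.2 Components outside a path

Let $P$ be a path of $G$, and let $D$ be a component of $G-P$ with nonempty node set $W$. We use four terms.

- An *attachment* is an element of $P$ with a neighbor in $D$.
- If an attachment is a node with exactly one neighbor in $D$, its *label* is that neighbor. Every other attachment is its own label.
- A *gap* is the part of $P$ strictly between two consecutive attachments with different labels. It may contain no element.
- A *bridge* is a path between two distinct attachments whose interior lies in $D$ and contains a node.

Let $\kappa$ be the number of distinct labels. There are at least $\kappa-1$ gaps. Let $H^\circ$ be the hypergraph on $W$ obtained from the hyperedges of $D$ that are not labels by removing their members outside $W$.

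**(F1)** *Two distinct attachments are joined by a bridge if and only if their labels differ.*

Equal labels mean that both attachments are nodes with the same unique neighbor $t$ in $D$. The interior of any path between them through $D$ is then the single hyperedge $t$.

Suppose the labels differ. If one attachment is a hyperedge, every path between them through $D$ contains a node of $D$. If both are nodes, we can choose distinct hyperedges of $D$ adjacent to them. A path in $D$ between these hyperedges contains a node.

**(F2)** *If a node $v\notin W$ is not an attachment, then no hyperedge of $D$ contains $v$, and every hyperedge containing $v$ and meeting $W$ is an attachment.*

This holds because all neighbors of $D$ outside $D$ are attachments. In particular, inserting such a node uses no element of $D$.

**(F3)** *Every $w\in W$ satisfies $\nu_H(w)\le\kappa+\nu_{H^\circ}(w)$.*

From an assignment at $w$, discard the at most $\kappa$ pairs whose hyperedge or representative is a label. Let $(e,u)$ be a remaining pair. The hyperedge $e$ meets $W$ and is not a label, so it lies in $D$. If $u\notin W$, then $u$ is an attachment whose label is $u$ or $e$, which is excluded. The remaining pairs thus form an assignment in $H^\circ$.

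### A.3 Proof of the inequality in Theorem 2

Use induction on $n$. By summing over components, we may assume that $G$ is connected. Let $P$ be a longest Berge path. If it contains every node, all capacities are at most $n-1=\ell$. Otherwise choose a component $D$ of $G-P$ containing a node. Use the notation of A.2, and put $\ell^\circ=\ell(H^\circ)$.

**Nodes outside $P\cup W$ are free of $W$.** Root $P$ at an end. By (F2) and Lemma 1, a dependent node outside $P\cup W$ could be inserted, producing a longer Berge path.

**Every gap contains a node free of $W$.** Suppose that all nodes of some gap depend on $W$. Delete the gap, including its links, and root the two remaining paths at the original ends of $P$. These paths contain all attachments. By (F2) and Lemma 1, we can insert the nodes of the gap one after another without using any element of $D$. Now join the two paths by a bridge, which exists by (F1). The result contains every node of $P$ and a node of $W$, a contradiction.

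**Every attachment has a neighbor that starts a path in $D$ with at least $\ell^\circ/2+1$ nodes.** View a longest Berge path of $H^\circ$ as a path $L$ in $D$. Number its elements $0,\dots,2\ell^\circ$, so that nodes have even numbers. If $\ell^\circ$ is odd, call element $\ell^\circ$ the *middle hyperedge*.

An attachment $p$ has a neighbor $t\in D$ that is not the middle hyperedge. This is immediate if $p$ is a hyperedge or has two neighbors in $D$. In the remaining case, its only neighbor in $D$ is a label and hence is not on $L$.

Follow a shortest path in $D$ from $t$ to $L$, arriving at element $i$. By symmetry, assume $i\le\ell^\circ$. Continue along $L$ to element $2\ell^\circ$. The part on $L$ has $\ell^\circ-\lceil i/2\rceil+1$ nodes. This is at least $\ell^\circ/2+1$ unless element $i$ is the middle hyperedge. In that case the part on $L$ has $(\ell^\circ+1)/2$ nodes. Since $t$ is not the middle hyperedge, the element just before it supplies one more node.

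**Each end of $P$ supplies $\ell^\circ/2+1$ free nodes.** Delete the part of $P$ before the first attachment $p$, and root the remainder at the other end of $P$. Insert every deleted node that depends on $W$, as above. Then extend from $p$ into $D$ through at least $\ell^\circ/2+1$ nodes. The new path has at most $\ell+1$ nodes, so at least $\ell^\circ/2+1$ of the deleted nodes were free of $W$. The same argument applies after the last attachment.

**The cost of $W$.** We have found at least $(\kappa-1)+(\ell^\circ+2)$ free nodes among the $\ell+1$ nodes of $P$. Thus at most $\ell-\kappa-\ell^\circ$ nodes depend on $W$, and each loses at most $|W|$. By (F3) and induction for $H^\circ$,
$$\sum_{w\in W}\nu_H(w)\le\kappa|W|+\Phi(H^\circ)\le(\kappa+\ell^\circ)|W|.$$
Equation (1) gives cost at most $\ell|W|$. Induction for $H\ominus W$ completes the proof of Eq. (2). □

### A.4 Proof and tightness of Theorem 3

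We prove a slightly stronger statement. Fix a node $r$ and allow it to represent two hyperedges in assignments at other nodes. Denote the resulting capacities by $\nu^r$ and their sum by $\Phi^r\ge\Phi$. We show by induction on $n$ that
$$\Phi^r(H)\le(c+1)(n-1).\tag{4}$$

Throughout this proof, loss, dependence, and cost refer to $\nu^r$, and removed sets avoid $r$. Losses are still at most $|W|$. The proof of Lemma 1 is unchanged, and for $v\ne r$ it now allows $r$ to occur twice as a parent. The proof of (F3) gives
$$\nu^r(w)\le\kappa+|W|-1+\mathbf 1[r\text{ is an attachment}]\qquad(w\in W).\tag{5}$$

The case $n=1$ is trivial. For $n\ge2$, it suffices to find a nonempty $W\subseteq V\setminus\{r\}$ of cost at most $(c+1)|W|$. If $G$ is disconnected, the nodes of a component avoiding $r$ suffice by induction. Assume that $G$ is connected.

**Choice of $W$.** Call $(P,D)$ *admissible* if $P$ is a path of $G$ starting at $r$, $D$ is a component of $G-P$ with nonempty node set $W$, and every gap contains a node free of $W$. The one-element path $r$ gives an admissible pair, since it has no gaps.

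Choose an admissible pair for which $D$ has the fewest elements. Let $p$ and $q$ be the first and last attachments, and shorten $P$ so that it ends at $q$. A hyperedge attachment shares its label with no other attachment, and no gap is empty. Hence
$$\text{no two attachments are adjacent on }P.\tag{6}$$

Suppose that $p=q$ is a node other than $r$. Every hyperedge meeting $W$ then lies within $W\cup\{p\}$, so the cost of $W$ is at most $\Phi(H[W\cup\{p\}])$. This hypergraph omits $r$, and induction bounds its total capacity by $(c+1)|W|$. We may therefore assume that
$$\text{if }p=q\text{ is a node, then }p=r.\tag{7}$$

A *return* is a path from $q$ to $p$ with nonempty interior in $D$. When $p=q$, it means a cycle through $p$ whose other elements lie in $D$.

If no return exists, then $p=q$ has exactly one neighbor $t$ in $D$. Extend $P$ by $t$. Any component of $D-t$ containing a node would give a smaller admissible pair, with $t$ as its only attachment. Thus in this case $W=\{t\}$ and $p$ is a hyperedge.

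**If a return exists, some return contains all of $W$.** Let $Q$ be a return with the most nodes. Suppose that a component $D_1$ of $D-Q$ has nonempty node set $W_1$. Let $P_1$ be $P$ followed by the interior of $Q$. Then $D_1$ is a component of $G-P_1$ and is smaller than $D$. We obtain a contradiction by showing that $(P_1,D_1)$ is admissible.

Consider one of its gaps, between attachments $y$ and $y'$ in this order. By (F1), a bridge $T$ through $D_1$ joins them.

*Case 1: $y$ strictly precedes $q$.* If $y'$ lies on $P$, then $T$ is a bridge for $(P,D)$. Otherwise, following $T$ and then going backward along $P_1$ to $q$ gives such a bridge. By (F1), the ends of this bridge have different labels for $(P,D)$. Some gap of $(P,D)$ therefore lies between them. It contains a node free of $W$, which is also free of $W_1$ and lies between $y$ and $y'$.

*Case 2: $y$ equals or follows $q$.* The gap lies in the interior of $Q$. Suppose that all its nodes depend on $W_1$. Delete the gap, including its links, from $P\cup Q$. The result is a tree $F$, which we root at $r$. It contains every attachment of $D_1$, and only $p$ can have two children.

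Let $v$ be a node of the gap, so $v\in W$. Two hyperedges of $F$ can share a parent only if that parent is the node $p$. If $p\ne q$, one of its children is its successor on $P$. By (6), that successor is not an attachment of $D$ and so does not contain $v$. If $p=q$, then $p=r$ by (7), and the repeated parent is allowed. Lemma 1 and (F2), applied to $W_1$, now insert $v$ at a link $ze$ through a hyperedge $f\notin F$.

Since $f$ contains $v$ and is not on $P$, it lies in $D$. By (F2), it is not in $D_1$. The link $ze$ is not on $P$, since otherwise $z$ and $e$ would be adjacent attachments of $D$, contrary to (6). The insertion therefore lengthens one of the two remaining pieces of $Q$, within $D-D_1$, and leaves $P$ unchanged.

We may repeat this for every node of the gap. Joining the two pieces by $T$ then gives a return with more nodes than $Q$, a contradiction.

In both cases the gap contains a node free of $W_1$. Thus $(P_1,D_1)$ is admissible, contrary to the choice of $D$, and $Q$ contains $W$.

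**Dependent nodes.** Among paths from $p$ to $q$ that avoid $D$ and contain every element of $P$ between $p$ and $q$, choose a path $B$ with the most nodes. Let $s$ be its number of nodes. When $p=q$, this path is a single element.

The path $B$ contains all attachments and at least $\kappa-1$ nodes free of $W$. Together with a return containing $W$, it forms a cycle, so
$$s+|W|\le c.\tag{8}$$
If there is no return, Eq. (8) holds because $s=0$ and $|W|=1$.

Let $Y$ be the set of nodes outside $B\cup W$ that depend on $W$. By (F2) and the choice of $B$, none can be inserted into $B$.

If $p$ or $q$ is a node, root $B$ there. Lemma 1 gives $Y=\varnothing$. By Eqs. (5) and (8), the cost of $W$ is at most
$$|W|(\kappa+|W|)+|W|(s-\kappa+1)\le(c+1)|W|,$$
as required.

Otherwise write $B=e_0,z_1,e_1,\dots,z_s,e_s$, and fix $v\in Y$. If some $e_j$ omitted $v$, rooting $B$ at $e_j$ would let us apply Lemma 1. Thus $v$ belongs to every $e_j$. Since $v$ cannot be inserted, no hyperedge outside $B$ contains both $v$ and some $z_i$.

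Let $M$ be a largest assignment at $v$ using hyperedges outside $B$. It uses no $z_i$ and, by (F2), no member of $W$. We have $\nu^r(v)\le|M|+s+1$. Adding the pairs $(e_i,z_i)$ for $1\le i\le s$ gives an assignment of size $|M|+s$ that avoids $W$. Hence $v$ loses exactly one unit.

Moreover, $M$ uses every $u\in Y\setminus\{v\}$. Otherwise we could also add $(e_0,u)$, and $v$ would be free of $W$.

If $Y\ne\varnothing$, restrict the hyperedges outside $B$ to $Y$. Every node of the resulting hypergraph has ordinary capacity $|Y|-1$. By Eq. (2), it has a Berge path through all of $Y$. Joining the ends of this path to $e_0$ and $e_s$ gives a cycle with $s+|Y|$ nodes, unless $s+|Y|=1$. In every case, $s+|Y|\le c$.

**The cost of $W$.** Put $m=c-s$, so that $m\ge\max(|W|,|Y|)$. Since $(|W|-1)(m-|W|)\ge0$,
$$|Y|\le m\le|W|(m-|W|+1).$$
The first attachment is a hyperedge, so $r$ is not an attachment. By Eq. (5), the cost is at most
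$$|W|(\kappa+|W|-1)+|W|(s-\kappa+1)+|Y|\le|W|(s+m+1)=(c+1)|W|.$$
This proves Eq. (4), and hence Eq. (3).

**Tightness.** Take $j\ge1$ sets of size $c+1$ that share one node and are otherwise disjoint, and include $c$ copies of each as hyperedges. Then $n=jc+1$, the circumference is $c$, and $\Phi=jc(c+1)=(c+1)(n-1)$.

For a simple uniform example, take $n\ge2c$, a set $K$ of $c$ nodes, and all hyperedges $K\cup\{u\}$ with $u\notin K$. Its circumference is $c$. Nodes of $K$ have capacity $n-c$ and the others have capacity one, so $\Phi=(c+1)(n-c)$. □

### A.5 Proof of Corollary 5

Part 1 is Eq. (2) for $H[S]$.

For part 2, an assignment using each member at most $b$ times splits into $b$ ordinary assignments. Thus $R_{a,b}(v)\le b\,\nu_H(v)$, and Eq. (2) applies.

For part 3, let $U=\{v:R_{0,1}(v)\ge k\}$. Every node of $H[U]$ has capacity at least $k$. Equations (2) and (3) give $k\le\ell(H)$ and $k<c(H)+1$. Both bounds are attained by $k$ copies of a set of size $k+1$.

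For part 4, we use the theorem of Kőnig (1931) that a maximum matching and a minimum vertex cover of a bipartite graph have equal size. It gives $i$ members and $j$ hyperedges, with $i+j=\nu_H(v)$, such that every other hyperedge at $v$ consists of $v$ and some of those $i$ members. Simplicity gives $d_v+1\le2^i+j\le2^{\nu_H(v)}$. Multiply over $v$ and apply Eq. (2). □

### A.6 Equality in Theorem 2

Components of the two stated kinds have all capacities equal to $\ell$, so they give equality. For the converse we use one further fact.

**Full capacity.** *If a hypergraph has $m+1\ge2$ nodes, all of capacity $m$, then it has a Berge cycle through all its nodes or consists of $m$ copies of its node set.*

This is immediate for $m=1$. Let $m\ge2$ and suppose that there is no spanning cycle. Equation (3) gives a cycle $Z$ with $m$ nodes. Let $w$ be the omitted node, and let $A$ be the set of nodes of $Z$ that share with $w$ a hyperedge outside $Z$. Since $w$ cannot be inserted, every hyperedge adjacent on $Z$ to a node of $A$ omits $w$.

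If $0<|A|<m$, at least $|A|+1$ hyperedges of $Z$ omit $w$. Then $\nu(w)\le(m-|A|-1)+|A|<m$, a contradiction.

If $|A|=m$, no hyperedge of $Z$ contains $w$. A largest assignment at $w$ joins it to two consecutive nodes of $Z$ through distinct hyperedges outside $Z$. This gives a spanning cycle, again a contradiction.

Thus $A=\varnothing$, and $w$ lies in all $m$ hyperedges of $Z$ and in no others. It can replace any node of $Z$, so the same conclusion holds for every node. This proves the fact.

**The converse.** Equality in Eq. (2) passes to each component with the same value of $\ell$. We may thus assume that $H$ is connected, and we use induction on $n$. If $n=\ell+1$, then $H$ is of the first kind.

Otherwise $\ell\ge1$, and we take $W$ as in A.3. Since its cost is at most $\ell|W|$, equality holds for $H\ominus W$ and for each of its components, with the same $\ell$. Fix one such component, with node set $U$. By induction and the fact above, it has a cycle with $\ell+1$ nodes or consists of $\ell$ copies of $U$, where $|U|\ge\ell+1$.

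In the first case, take a shortest path in $G$ from a node outside the cycle to the cycle, and continue around it. This path has at least $\ell+2$ nodes, which is impossible.

In the second case, $H$ has hyperedges $e_1,\dots,e_\ell$ containing $U$, and every other hyperedge has at most one member in $U$. Suppose that another hyperedge exists. By connectivity, some such hyperedge $f$ meets one of the $e_i$, say $e_1$, in a node $y$. Choose $y'\in f\setminus\{y\}$ and distinct $u_1,\dots,u_\ell\in U\setminus f$. Then
$$y',f,y,e_1,u_1,e_2,u_2,\dots,e_\ell,u_\ell$$
has length $\ell+1$, a contradiction. Hence $H$ has exactly $\ell$ hyperedges, and $\Phi(H)=\ell n$ forces each to contain every node. □

### A.7 Proof and tightness of Theorem 4

Every nonempty $U\subseteq V$ contains a node $w$ with $\nu_{H[U]}(w)\le k$, since otherwise $(k+1)\mathbf 1_U$ would be feasible at $a=0$, $b=1$. It suffices to show that removing such a node from $H[U]$ costs at most $k(k+2)$.

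Work in $H[U]$. Kőnig's theorem gives a set $A$ of nodes and a set $\Gamma$ of hyperedges, with $|A|+|\Gamma|\le k$, such that every hyperedge at $w$ outside $\Gamma$ lies within $A\cup\{w\}$.

For each $v\notin A$ that depends on $\{w\}$, fix a largest assignment at $v$. It assigns some hyperedge $e_v$ to $w$, and $e_v\in\Gamma$ because $v\notin A$. It also uses every member of $e_v\setminus\{v,w\}$, since otherwise $e_v$ could be reassigned.

For $e\in\Gamma$, let $Y_e=\{v:e_v=e\}$. If this set is nonempty, every node of $H[Y_e]$ has capacity $|Y_e|-1$. The first paragraph gives $|Y_e|\le k+1$. The cost of removing $w$ is therefore at most
$$k+|A|+(k+1)|\Gamma|\le k(k+2).$$
Removing nodes one at a time proves the bound.

For tightness, take disjoint sets $K_1,\dots,K_k$ of size $k+1$ and further nodes $u_1,\dots,u_m$. Include all hyperedges $K_j\cup\{u_i\}$. Each $u_i$ has capacity $k$, and each node of a $K_j$ has capacity $m$. Thus
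$$\Phi=k(k+2)m,\qquad n=m+k(k+1),$$
and the mean capacity tends to $k(k+2)$ as $m\to\infty$.

Each $u_i$ has level at most $k$. If a node of $K_j$ had level greater than $k+a$, no $u_i$ would be eligible for it. Only the other $k$ nodes of $K_j$ could represent its hyperedges, which contradicts that level. Hence $R_{a,1}\le k+a$ everywhere. □
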